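\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A One-Identity Proof of the SPO+ Discrepancy Bound\\ Under Heterogeneous Objectives and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two clients who use the same cost prediction in linear optimization problems with different objectives and feasible sets. Ziliaskopoulos and Vinel bounded the difference between the clients' SPO+ losses in terms of the distance between the cost vectors, the shape distance between the sets, and their diameters. Their proof combines five lemmas through an intermediate optimization problem. We prove the same inequality, with the same constants, without any lemma. Each loss is a single maximum over pairs of feasible points. At nearby pairs, the two maximands differ by four inner products, and the Cauchy--Schwarz inequality turns these into the four terms of the bound. An example with two intervals shows that no coefficient can be lowered. We also recover the strongly convex refinement and the local-versus-federated risk comparison.
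\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{predict--then--optimize}, a decision maker wishes to solve $\min_{w\in S}c^\top w$ but has only a forecast $\hat c$ of the cost vector $c$. \emph{Decision-focused learning} trains the forecast for the quality of the resulting decision, often through the convex SPO+ loss of \citet{EG}. This loss depends on both $c$ and $S$.

In \emph{federated learning}, several clients train one model while keeping their data separate \citep{McMahan}. If their costs and constraints differ, they assign different losses to the same forecast. The main theorem of \citet[Theorem~1]{ZV} bounds this disagreement. It supplies the heterogeneity estimate in their comparison of local and federated training.

This paper gives a simpler proof of that theorem. The idea is to compare the two clients before maximizing, when everything is still linear. Our contributions are the following.
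\begin{itemize}
\item \textbf{A direct proof of the heterogeneity bound.} We obtain the full inequality from one algebraic identity, using only the triangle and Cauchy--Schwarz inequalities.
\item \textbf{Sharpness of every coefficient.} The diameter term was known to be unavoidable. We show that all terms are asymptotically attained at once, already on the real line.
\item \textbf{The accompanying results.} Changing one length estimate gives the strongly convex bound. The formula behind the proof also gives the properties of the loss needed for the federation guarantee.
\end{itemize}

The inequality is due to Ziliaskopoulos and Vinel, and their proof is also elementary. What we remove is the splitting of the loss and the separate sensitivity analysis of its parts.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} contains the theorem and its entire proof. Sections~\ref{sec:sc} and~\ref{sec:fed} state the accompanying results, which are proved in the Appendix and are not needed for Section~\ref{sec:main}. Section~\ref{sec:concl} concludes.

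\section{Related Work}
\label{sec:related}

\paragraph{Decision-Focused Learning.}
SPO+ was introduced by \citet{EG}, and \citet{LG} established risk and calibration bounds for it. The linear optimization gap $\max_{x,y\in S}c^\top(x-y)$ appears in the generalization analysis of \citet{ElB}. Our formula for the loss reduces to this gap when $\hat c=0$.

\paragraph{Federated Learning with Heterogeneous Decision Problems.}
\citet{ZV} separate the decision term of SPO+ from its support and value terms. They then change the objective and the feasible set one at a time. To our knowledge, theirs is the only earlier proof of the theorem. \citet{ZVW} use the same three-part decomposition to bound the discrepancy of a regularized loss, RSPO+.

\paragraph{Stability of Optimization Problems.}
Comparing two optimal values by moving an optimizer to a nearby point of the other feasible set is a standard device. For stability under Hausdorff perturbations, see \citet{Schneider} and \citet{RRD}. For strongly convex sets, the supporting-ball inequality and the Lipschitz dependence of the optimizer on the direction are classical \citep{Vial,Pol}; see also \citet{ALLW}.

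\paragraph{Positioning of our work.}
We apply the standard device once, to the whole loss. Translation invariance, the shape distance, and the estimate $\delta+D_{\min}$ for the distance between decisions all come from \citet{ZV}. A maximum over pairs also occurs in the proof of their Lemma~4, as an upper bound on the effect of objective shift. Our observation is that writing the loss itself as such a maximum handles both shifts in one step.

\section{Optimization heterogeneity between two clients}
\label{sec:main}

\subsection{Notation and background}

\begin{assumption}[Compactness]
\label{ass:compact}
Every feasible set is a nonempty compact subset of $\mathbb R^d$.
\end{assumption}

Write $\|\cdot\|$ for the Euclidean norm. Let $w_S^\star(c)$ be a minimizer of $c^\top w$ over $S$, with ties broken arbitrarily. The SPO+ loss is
\begin{equation}
\label{eq:spo}
\ell_S(\hat c,c):=\max_{x\in S}\,(c-2\hat c)^\top x+2\hat c^\top w_S^\star(c)-\min_{y\in S}c^\top y .
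\end{equation}
Client $i\in\{1,2\}$ has feasible set $S_i$ and cost vector $c_i\in\mathbb R^d$. The Hausdorff distance $d_H(S_1,S_2)$ is the least $\delta$ such that every point of either set is within $\delta$ of a point of the other. Table~\ref{tab:notation} lists the remaining notation. Our indices $1,2$ are called ``ref'' and ``cl'' by \citet{ZV}.

\begin{table}[ht]
\centering
\small
\caption{Notation for two clients who share a prediction $\hat c$.}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$w_i$, $\ell_i$ & The decision $w^\star_{S_i}(c_i)$ and the loss $\ell_{S_i}(\hat c,c_i)$.\\
$D_i$, $D_{\min}$ & The diameter $\max_{x,y\in S_i}\|x-y\|$, and $\min\{D_1,D_2\}$.\\
$c_d$ & The objective shift $\|c_1-c_2\|$.\\
$\delta_N$ & The shape distance $\inf_{v\in\mathbb R^d}d_H(S_1,S_2+v)$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[Two intervals]
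\label{ex:toy}
Let $r,s,\gamma,B>0$ and $0<\epsilon<2B$, and take
\[
S_1=[-r-s,\,r+s],\qquad S_2=[-r,\,r],\qquad c_1=\gamma,\qquad c_2=-\epsilon,\qquad \hat c=-B .
\]
The clients choose opposite endpoints, $w_1=-r-s$ and $w_2=r$. Their losses are $\ell_1=2(r+s)(\gamma+2B)$ and $\ell_2=0$. Since $d_H(S_1,S_2+v)=s+|v|$, the shape distance is $\delta_N=s$. We will see that this is a worst case as $\epsilon\to0$.
\end{example}

\subsection{Bounding point-wise losses by one identity}

\begin{theorem}[SPO+ loss discrepancy; Ziliaskopoulos and Vinel]
\label{thm:main}
Under Assumption~\ref{ass:compact}, for every $\hat c\in\mathbb R^d$,
\[
|\ell_1-\ell_2|\le\mathcal H(\hat c):=2\|\hat c\|(\delta_N+D_{\min})+T,
\]
where
\[
T:=\min\Big\{D_1c_d+\delta_N\big(\|c_2-2\hat c\|+\|c_2\|\big),\;
D_2c_d+\delta_N\big(\|c_1-2\hat c\|+\|c_1\|\big)\Big\}.
\]
\end{theorem}

\begin{proof}
Merging the two optimizations in \eqref{eq:spo} gives
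\begin{equation}
\label{eq:pair}
\ell_i=\max_{x,y\in S_i}f_i(x,y),\qquad f_i(x,y):=c_i^\top(x-y)+2\hat c^\top(w_i-x).
\end{equation}
Only differences of points occur, so we may translate $S_2$ and $w_2$ together by any vector. Do so, and put $\delta=d_H(S_1,S_2)$. If $x_i,y_i\in S_i$ satisfy $\|x_1-x_2\|\le\delta$ and $\|y_1-y_2\|\le\delta$, then
\begin{equation}
\label{eq:identity}
\begin{split}
f_1(x_1,y_1)-f_2(x_2,y_2)
={}&(c_1-c_2)^\top\underbrace{(x_1-y_1)}_{D_1}
+(c_2-2\hat c)^\top\underbrace{(x_1-x_2)}_{\delta}\\
&+c_2^\top\underbrace{(y_2-y_1)}_{\delta}
+2\hat c^\top\underbrace{(w_1-w_2)}_{\delta+D_{\min}} .
\end{split}
\end{equation}
Each brace shows an upper bound on the length of the vector above it. The last bound holds because each of $w_1,w_2$ is within $\delta$ of the set containing the other.

Either pair $(x_i,y_i)$ can be taken to be a maximizer in \eqref{eq:pair}, with the other pair chosen within $\delta$ of it. The left side of \eqref{eq:identity} is then at least $\ell_1-\ell_2$ if $i=1$, and at most $\ell_1-\ell_2$ if $i=2$. By Cauchy--Schwarz,
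\[
|\ell_1-\ell_2|\le D_1c_d+\delta\|c_2-2\hat c\|+\delta\|c_2\|+2\|\hat c\|(\delta+D_{\min}).
\]
Taking the infimum over translations replaces $\delta$ by $\delta_N$. Exchanging the clients gives the second entry of $T$.
\end{proof}

The identity explains the form of the bound. Its first term is the change of objective, its second and third are the displacements of the two optimization variables, and its fourth is the displacement of the decision.

\begin{remark}[Comparison with the original proof]
\citet{ZV} first prove Hausdorff sensitivity of the support function (Lemma~1), the same for the optimal value (Lemma~2), and a diameter-Lipschitz bound in the cost vector (Lemma~4). They join these by passing through a third problem, which has one client's feasible set and the other's objective. Identity~\eqref{eq:identity} replaces all three lemmas and the third problem. Their Lemma~3 computes how each part of the loss changes under translation, whereas in \eqref{eq:pair} there is nothing to compute. Of their Lemma~5, we keep the triangle inequality under the last brace.
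\end{remark}

\citet[Example~2]{ZV} use identical feasible sets to show that the term $2\|\hat c\|D_{\min}$ is necessary. The intervals show that the other terms are necessary too.

\begin{example}[Sharpness of all coefficients]
In Example~\ref{ex:toy}, the second entry of $T$ is the smaller one. Hence
\begin{align*}
\mathcal H(\hat c)
&=\underbrace{2Bs}_{2\|\hat c\|\delta_N}
+\underbrace{4Br}_{2\|\hat c\|D_{\min}}
+\underbrace{2r(\gamma+\epsilon)}_{D_2c_d}
+\underbrace{s(\gamma+2B)}_{\delta_N\|c_1-2\hat c\|}
+\underbrace{s\gamma}_{\delta_N\|c_1\|}\\
&=|\ell_1-\ell_2|+2r\epsilon .
\end{align*}
As $\epsilon\to0$, the slack vanishes while all five summands have positive limits. The theorem therefore fails if any one of them is multiplied by a fixed constant below $1$. Exchanging the clients gives the same conclusion for the first entry of $T$.
\end{example}

\section{Strongly Convex Feasible Sets}
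\label{sec:sc}

\begin{definition}[Strong convexity; see \citealp{Pol}]
A set is \emph{$\rho$-strongly convex} if it is an intersection of closed Euclidean balls of a common radius $\rho>0$.
\end{definition}

Curvature prevents the decision from jumping across the feasible set. This gives a different estimate under the last brace in \eqref{eq:identity}, and the rest of the proof is unchanged.

\begin{corollary}[Discrepancy under strong convexity]
\label{cor:sc}
In Theorem~\ref{thm:main}, suppose that $c_1,c_2\ne0$ and that at least one of $S_1,S_2$ is $\rho$-strongly convex. With $p_i:=c_i/\|c_i\|$,
\[
|\ell_1-\ell_2|\le 2\|\hat c\|\Big(\rho\|p_1-p_2\|+\sqrt{\delta_N^2+4\rho\delta_N}\Big)+T .
\]
\end{corollary}

The square root is at most $\delta_N+2\sqrt{\rho\delta_N}$. When both sets are strongly convex, taking the smaller radius thus recovers Corollary~1 of \citet{ZV}. Appendix~\ref{app:proofs} gives a proof from the definition.

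\section{Federation Gain Bounds}
\label{sec:fed}

We follow the statistical model of \citet[Section~5]{ZV}. Client $j\in\{1,\dots,m\}$ has feasible set $S_j$ and $n_j$ samples $(X,C)$ from a law $P_j$. All samples are independent, and the laws $P_j$ have the same covariate marginal $P_X$. Put $N=\sum_jn_j$, $\alpha_j=n_j/N$ and $D_{\max}=\max_jD_j$.

Let $\mathcal G$ be a class of predictors with $\|g(X)\|\le B$, and let $\|C\|\le C_{\max}$. Define
\[
R_j(g):=\mathbb E_{P_j}\,\ell_{S_j}(g(X),C),\qquad
R_{\rm mix}:=\sum_j\alpha_jR_j,\qquad
\Delta_j:=\sup_{g\in\mathcal G}|R_j(g)-R_{\rm mix}(g)| .
\]
The Rademacher complexity is $\mathfrak R_n:=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{k=1}^n\boldsymbol\sigma_k^\top g(X_k)$, where the $X_k\sim P_X$ and the uniform sign vectors $\boldsymbol\sigma_k\in\{\pm1\}^d$ are independent. We assume that suprema over $\mathcal G$ are measurable and that the minimizers below exist.

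Two known properties of SPO+ \citep{LG} can be read from \eqref{eq:pair}. First, $\ell_i$ is $2D_i$-Lipschitz in $\hat c$, because every $f_i(x,y)$ is. Second, $0=f_i(w_i,w_i)\le\ell_i\le D_i(\|c_i\|+2\|\hat c\|)$. Fix $b>0$ such that all losses lie in $[0,b]$; any $b\ge D_{\max}(C_{\max}+2B)$ will do. For $\eta\in(0,1)$, put
\[
\varepsilon_j:=4\sqrt2\,D_j\mathfrak R_{n_j}+b\sqrt{\frac{2\log(2/\eta)}{n_j}},\qquad
\varepsilon_{\rm mix}:=4\sqrt2\,D_{\max}\mathfrak R_N+b\sqrt{\frac{2\log(2/\eta)}{N}} .
\]

\begin{theorem}[Local and federated excess risk]
\label{thm:fed}
Fix a client $j$, and let $g_j^\star$ minimize $R_j$ over $\mathcal G$. Let $\hat g_j^{\rm loc}$ and $\hat g^{\rm fed}$ minimize, over $\mathcal G$, the average loss on client $j$'s samples and on all $N$ samples, respectively. With probability at least $1-\eta$,
\[
R_j(\hat g_j^{\rm loc})-R_j(g_j^\star)\le\varepsilon_j
\qquad\text{and}\qquad
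R_j(\hat g^{\rm fed})-R_j(g_j^\star)\le\varepsilon_{\rm mix}+2\Delta_j .
\]
\end{theorem}

This implies Theorem~2 of \citet{ZV}, which has $2\varepsilon_j$ and $2\varepsilon_{\rm mix}$. The proof in Appendix~\ref{app:proofs} is the usual Rademacher argument \citep{BM}, and we claim no novelty for the method. Applying it to differences of losses saves the factor of two.

Theorem~\ref{thm:main} controls the penalty $\Delta_j$. Couple the clients' costs over a common covariate $X$, and write $\mathcal H_{ij}$ for the bound of Theorem~\ref{thm:main} between clients $i$ and $j$. Since $R_j-R_{\rm mix}=\sum_i\alpha_i(R_j-R_i)$, we obtain, as in \citet[Proposition~1]{ZV},
\[
\Delta_j\le\sum_{i\ne j}\alpha_i\sup_{g\in\mathcal G}\mathbb E\,\mathcal H_{ij}(g(X)).
\]

\section{Conclusions and Future Work}
\label{sec:concl}

Once SPO+ is written as a maximum over pairs of feasible points, its heterogeneity bound follows from one identity and Cauchy--Schwarz. No coefficient in the bound can be lowered in general, so an improvement must use more information about the clients. Curvature is one source of such information. Another may be the distribution of the costs: the last term of \eqref{eq:identity} is linear in $w_1-w_2$, and averaging it before taking norms could give better estimates of $\Delta_j$ for polyhedral problems.

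\appendix
\section{Proofs of the Accompanying Results}
\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
By symmetry, assume that $S_2$ is $\rho$-strongly convex. Translation preserves this property. By the proof of Theorem~\ref{thm:main}, it suffices to show that, with $\delta=d_H(S_1,S_2)$,
\begin{equation}
\label{eq:decision}
\|w_1-w_2\|\le\rho\|p_1-p_2\|+\sqrt{\delta^2+4\rho\delta}.
\end{equation}

\textbf{Step 1 (the classical supporting ball).}
Let $\|p\|=1$, and let $w$ minimize $p^\top y$ over $y\in S_2$. We claim that every $y\in S_2$ satisfies
\begin{equation}
\label{eq:ball}
\|y-w\|^2\le2\rho\,p^\top(y-w),\qquad\text{that is,}\qquad\|y-w-\rho p\|\le\rho .
\end{equation}
For $0<t<1$, put $y_t=w+t(y-w)$ and $s=t(1-t)\|y-w\|^2/(2\rho)$. Then $s\le\rho$, because $\|y-w\|\le2\rho$. If $z$ is the center of any ball defining $S_2$, then
\[
\|y_t-z\|^2=(1-t)\|w-z\|^2+t\|y-z\|^2-2\rho s\le(\rho-s)^2 .
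\]
Hence $y_t-sp\in S_2$, and the minimality of $w$ gives $s\le t\,p^\top(y-w)$. Dividing by $t$ and letting $t\to0$ proves \eqref{eq:ball}.

\textbf{Step 2 (distance between the decisions).}
Now let $w$ minimize $p_1^\top y$ over $y\in S_2$. Adding \eqref{eq:ball} for $(p,w,y)=(p_1,w,w_2)$ and $(p_2,w_2,w)$, as in \citet{ALLW}, gives $\|w-w_2\|^2\le\rho(p_1-p_2)^\top(w_2-w)$. Thus $\|w-w_2\|\le\rho\|p_1-p_2\|$.

Since $w$ is within $\delta$ of $S_1$, the minimality of $w_1$ gives $p_1^\top(w_1-w)\le\delta$. Since $w_1$ is within $\delta$ of $S_2$, \eqref{eq:ball} gives $\|w_1-w-\rho p_1\|\le\rho+\delta$. Squaring,
\[
\|w_1-w\|^2\le\delta^2+2\rho\delta+2\rho\,p_1^\top(w_1-w)\le\delta^2+4\rho\delta .
\]
The triangle inequality now yields \eqref{eq:decision}.
\end{proof}

The next proof uses two standard inequalities.
\begin{itemize}
\item \emph{Bounded differences} \citep{McD}. If a function $Z$ of $N$ independent variables changes by at most $a$ when one variable is changed, then $\mathbb P(Z>\mathbb EZ+t)\le\exp(-2t^2/(Na^2))$ for $t>0$.
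\item \emph{Vector contraction} \citep{Maurer}. If $\phi_1,\dots,\phi_N:\mathbb R^d\to\mathbb R$ are $L$-Lipschitz, the $X_k$ are fixed, and the $\sigma_k$ are independent uniform signs, then
\[
\mathbb E\sup_{g\in\mathcal G}\sum_k\sigma_k\phi_k(g(X_k))\le\sqrt2\,L\;\mathbb E\sup_{g\in\mathcal G}\sum_k\boldsymbol\sigma_k^\top g(X_k).
\]
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:fed}]
Let $L_k(g)$ be the loss of $g$ on the $k$th pooled sample, computed with its owner's feasible set. Put
\[
h_k(g):=L_k(g)-L_k(g_j^\star)\in[-b,b],\qquad
Z:=\sup_{g\in\mathcal G}\frac1N\sum_{k=1}^N\big(\mathbb Eh_k(g)-h_k(g)\big).
\]
Since $\sum_kh_k(\hat g^{\rm fed})\le0$, we have $R_{\rm mix}(\hat g^{\rm fed})-R_{\rm mix}(g_j^\star)\le Z$. Therefore $R_j(\hat g^{\rm fed})-R_j(g_j^\star)\le Z+2\Delta_j$.

Let $h_k'$ be computed from an independent copy of the data. Exchanging a sample with its copy preserves the joint law, even though different clients have different distributions. By Jensen's inequality and this symmetry,
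\[
\mathbb EZ\le\frac1N\,\mathbb E\sup_g\sum_k\sigma_k\big(h_k'(g)-h_k(g)\big)
\le\frac2N\,\mathbb E\sup_g\sum_k\sigma_kL_k(g)
\le4\sqrt2\,D_{\max}\mathfrak R_N .
\]
The second inequality uses $\mathbb E[\sigma_kL_k(g_j^\star)]=0$. The third is vector contraction with $L=2D_{\max}$, applied conditionally on the data, whose covariates are i.i.d.\ with law $P_X$.

Changing one sample moves $Z$ by at most $2b/N$. By bounded differences, $Z\le\varepsilon_{\rm mix}$ with probability at least $1-\eta/2$. This proves the federated bound. The local bound is the case in which client $j$ is the only client, and a union bound completes the proof.
\end{proof}

\end{document}
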